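\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Fn}{\mathsf{F}_n}
\newcommand{\Rn}{\mathsf{R}_n}
\newcommand{\Wn}{\mathsf{W}_n}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Dependence of statistical information on covariate design\\
in nonparametric link regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the exact orders of both Le Cam deficiencies between
fixed and random designs in Gaussian nonparametric link regression. For
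$d$-dimensional node covariates and H\"older smoothness $\beta$, the two designs
are asymptotically equivalent if and only if $\beta>2d$; the random design is
strictly more informative for $3d/2<\beta\le 2d$, and neither design can
reproduce the other for $\beta\le 3d/2$.
\end{abstract}

\section{Introduction}

Link regression relates an outcome measured on a pair of nodes to the covariates
of the two nodes. It is also known as dyadic regression \citep{graham2021}, and
its version for $m$-tuples of nodes is called hyperlink regression
\citep{okuno2020a}. Its design is unusual, because $n$ node covariates determine
all $n(n-1)/2$ design points. \citet{okuno2020b} observed that this matters for
kernel smoothing: the variance can decay more slowly when the covariates are
random than when they are fixed. At the optimal bandwidth, however, the two
designs have the same minimax rate. It thus remains to decide whether the design
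affects only a particular estimator, or the information in the data.

This paper answers the question for normal outcomes. We use Le Cam's deficiency,
which measures how well the data of one design can be simulated from those of
the other, and which compares the designs in all bounded decision problems at
once. We find the exact order of the deficiency in each direction, for every
smoothness $\beta$, dimension $d$ and tuple size $m\ge2$.
Table~\ref{tab} shows the outcome for links. The design does affect the
information, but there is a whole range of smoothness in which the \emph{random}
design is the better one. For $\beta\le 2d$, no deterministic set of nodes, of
any size, is equivalent to a random one.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $\beta\le 3d/2$ & $3d/2<\beta\le 2d$ & $\beta>2d$\\
\midrule
Random design reproduces fixed design & no & yes & yes\\
Fixed design reproduces random design & no & no & yes\\
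\bottomrule
\end{tabular}
\caption{Asymptotic comparison of the two designs in link regression ($m=2$).}
\label{tab}
\end{table}

For conventional regression, the corresponding comparison is classical. The
equispaced design \citep{brown1996} and the independent random design
\citep{brown2002} are both asymptotically equivalent to Gaussian white noise.
\citet{reiss2008} proved this in any dimension, for periodic functions whose
smoothness exceeds half the dimension. A link regression function has $2d$
arguments, so these results suggest the threshold $\beta=d$. We show that
$\beta>d$ indeed suffices for the fixed design, whereas random nodes need twice
as much smoothness. The reason is that a surplus of nodes in one small region
improves the precision of all links leaving that region at the same time.

\subsection{Notations}
Let $\X=[0,1]^d$, $[n]=\{1,\dots,n\}$ and $(n)_m=n(n-1)\cdots(n-m+1)$. The
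letters $c,C$ denote positive constants that may change from line to line and do
not depend on $n$ or on the regression function. We write $a_n\asymp b_n$ if
$c\,b_n\le a_n\le Cb_n$ for all large $n$. For operators, $\|\cdot\|$ and
$\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. Let
$\TV(P,P')=\sup_A|P(A)-P'(A)|$. For experiments $\mathsf E=(P_f)$ and
$\mathsf E'=(P'_f)$ with the same parameter set, the deficiency and the Le Cam
distance are
\[
\delta(\mathsf E,\mathsf E')=\inf_{\mathcal K}\sup_f\TV(\mathcal KP_f,P'_f),
\qquad
\Delta(\mathsf E,\mathsf E')
=\max\{\delta(\mathsf E,\mathsf E'),\delta(\mathsf E',\mathsf E)\},
\]
where $\mathcal K$ ranges over Markov kernels. A small
$\delta(\mathsf E,\mathsf E')$ means that $\mathsf E$ can reproduce
$\mathsf E'$.

\section{Nonparametric link regression}

Fix $m\ge2$; link regression is the case $m=2$. We observe node covariates
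$X_1,\dots,X_n\in\X$ and the $N=\binom nm$ outcomes
\begin{equation}\label{eq:model}
Y_{i_1\cdots i_m}=f(X_{i_1},\dots,X_{i_m})+\xi_{i_1\cdots i_m},
\qquad 1\le i_1<\dots<i_m\le n,
\end{equation}
where the errors are independent $\Nor(0,1)$ variables, independent of the
covariates. Any other known variance reduces to this case by scaling.

Let $p$ be a known density on $\X$, bounded above and away from zero. Let
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of
$L^2(\X^m,p^{\otimes m})$. In the white noise experiment $\Wn$, we observe
independent variables $\Nor(\sqrt N\langle f,e_k\rangle,1)$, $k\ge1$, for an
orthonormal basis $(e_k)$ of the symmetric functions in this space.

\subsection{Theoretical result}

We impose the following conditions on the regression function and the design.

\begin{condition}\label{cond:f}
The parameter set is the class $\mathcal F(\beta,L)$, $\beta,L>0$, of functions
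on $\X^m$ that are symmetric in their $m$ arguments, whose partial derivatives
of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose
derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent
$\beta-\lceil\beta\rceil+1$ and constant $L$.
\end{condition}

\begin{condition}\label{cond:design}
The design is of one of two types:
\begin{enumerate}
\item[(a)] $X_1,\dots,X_n$ is a deterministic triangular array such that
$|\#\{i:X_i\in Q\}-n\int_Qp|\le D_n$ for every axis-parallel box $Q\subset\X$,
where $1\le D_n=n^{o(1)}$;
\item[(b)] $X_1,\dots,X_n$ are independent with density $p$.
\end{enumerate}
\end{condition}

We call the resulting experiments the fixed design $\Fn$ and the random design
$\Rn$. Condition~\ref{cond:design}~(a) matches the fixed design to the density
$p$. For $d=1$, it holds for equispaced quantiles of $p$. Such designs exist for
all $d$, $p$ and $n$, with $D_n=O((\log n)^{(3d+1)/2})$
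\citep[Theorem~1]{aistleitner2014}. All results below also hold for the
Cartesian grid with $n=k^d$ points, if $p=1$ and $\mathcal F(\beta,L)$ is
restricted to periodic functions; see Supplement~\ref{sec:proof2}.

Let $K=n^{md/(2\beta+md)}$. This is the number of cells into which the optimal
bandwidth divides $\X$. Define
\begin{align*}
\epsilon_0&=\frac{K^{m/2+1}}{n}=n^{2(\beta_0-\beta)/(2\beta+md)},
&\beta_0&=\frac{m^2d}{4},\\
\epsilon_1&=\frac{K^{(m+1)/2}}{\sqrt n}=n^{(\beta_1-\beta)/(2\beta+md)},
&\beta_1&=\frac{m^2d}{2},\\
\epsilon_2&=\frac{K^{m+1/2}}{n}=n^{2(\beta_2-\beta)/(2\beta+md)},
&\beta_2&=\frac{m(2m-1)d}{4}.
\end{align*}
Then $md/2\le\beta_0<\beta_2<\beta_1$. For links, $\beta_0=d$, $\beta_2=3d/2$
and $\beta_1=2d$. We first compare each design with white noise; the proof is in
Supplement~\ref{sec:proof1}.

\begin{theorem}\label{thm:white}
Assume Conditions~\ref{cond:f} and~\ref{cond:design}.
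\begin{itemize}
\item If $\beta>\beta_0$, then $\Delta(\Fn,\Wn)=O(n^\kappa\epsilon_0)$ for every
$\kappa>0$.
\item For every $\beta>0$, $\delta(\Wn,\Rn)\asymp\min\{1,\epsilon_1\}$ and
$\delta(\Rn,\Wn)\asymp\min\{1,\epsilon_2\}$. The former tends to $1$ if
$\beta<\beta_1$, and the latter tends to $1$ if $\beta<\beta_2$.
\end{itemize}
\end{theorem}

This leads to the main result.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:f} and~\ref{cond:design}. For all $m\ge2$, $d\ge1$
and $\beta>0$,
\[
\delta(\Fn,\Rn)\asymp\min\{1,\epsilon_1\},\qquad
\delta(\Rn,\Fn)\asymp\min\{1,\epsilon_2\}.
\]
Moreover, $\delta(\Fn,\Rn)\to1$ if $\beta<\beta_1$, and $\delta(\Rn,\Fn)\to1$
if $\beta<\beta_2$. In particular, the two designs are asymptotically equivalent
if and only if $\beta>m^2d/2$.
\end{theorem}

For links, Theorem~\ref{thm:main} reads
\[
\delta(\Fn,\Rn)\asymp\min\Big\{1,\,n^{-\frac{\beta-2d}{2\beta+2d}}\Big\},\qquad
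\delta(\Rn,\Fn)\asymp\min\Big\{1,\,n^{-\frac{2\beta-3d}{2\beta+2d}}\Big\}.
\]
When $\beta>3d/2$, every fixed-design procedure has a random-design counterpart
with asymptotically the same distribution, uniformly in $f$. This includes the
kernel smoother with any bandwidth, so the extra dispersion caused by random
nodes can be removed. When $3d/2<\beta<2d$, the converse fails as strongly as it
can: there is a decision problem with loss in $[0,1]$ whose Bayes risk tends to
$0$ under the random design and to $1$ under the fixed design.

The two thresholds can be read as follows for $m=2$. The function $f$ has about
$K\times K$ relevant local coefficients. The number of random nodes in a cell
has relative fluctuation $(K/n)^{1/2}$, and this changes the precision of a
whole row of $K$ coefficients. A statistician who sees the design can select the
well-sampled rows. The gain is visible among $K^2$ coefficients once
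$K(K/n)^{1/2}=\epsilon_1$ is of order one. If the design is discarded, the
fluctuations cancel to first order. What remains is an overdispersion of size
$K^2/n$ in each of $K$ rows, which is visible once
$\sqrt K\cdot K^2/n=\epsilon_2$ is of order one.

The failure of equivalence is not caused by our choice of fixed design. For any
finite list $\mathbf x$ of points of $\X$, of any length, let
$\mathsf F(\mathbf x)$ be the experiment \eqref{eq:model} with these nodes.

\begin{theorem}\label{thm:any}
Under Condition~\ref{cond:f},
$\ \inf_{\mathbf x}\Delta(\mathsf F(\mathbf x),\Rn)\asymp\min\{1,\epsilon_1\}$
for every $\beta>0$.
\end{theorem}

The proof is in Supplement~\ref{sec:proof3}. Thus the designs of
Condition~\ref{cond:design}~(a) are, in order, as close to the random design as
a deterministic design can be. Supplement~\ref{sec:comparison} relates these
theorems to earlier work.

\section{Conclusion}
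The covariate design changes the information in nonparametric link regression up
to smoothness $2d$, and it does so in favor of the random design between $3d/2$
and $2d$. Our proofs use independent normal errors. They do not cover binary
outcomes or additive node effects.

\clearpage
\appendix
\noindent{\Large\textbf{Supplementary material}}

\medskip\noindent
Supplement~\ref{sec:comparison} compares the results with earlier work, and
Supplement~\ref{sec:proofs} proves them.

\section{Comparison to earlier work}\label{sec:comparison}

\begin{enumerate}
\item \textbf{Link regression.} \citet{okuno2020b} bound the pointwise risk of a
kernel smoother under both designs for $\beta\le1$, and obtain the common
minimax rate $n^{-2\beta/(\beta+d)}$. Their fixed-design condition controls
spacings but specifies no limiting density, which is why we use
Condition~\ref{cond:design}~(a); Theorem~\ref{thm:any} covers their designs as
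well. \citet{graham2021}, \citet{bravo2026} and \citet{ding2026} study rates or
limit laws of estimators, allowing dependence through shared nodes. These works
concern particular estimation problems, whereas we compare whole experiments.

\item \textbf{Asymptotic equivalence.} The closest result is that of
\citet[Theorems~2.8 and~4.3]{reiss2008}. For $N$ grid points or $N$ independent
uniform points in $\X^m$, it gives equivalence with white noise for periodic
functions of smoothness above $md/2$. Recent extensions treat spherical
covariates \citep{kroll2025} and additive models \citep{jirak2026}. In these
random-design results, each outcome has its own independent covariate. Sharing
covariates among outcomes raises the threshold to $m^2d/2$.

\item \textbf{Exact orders.} \citet{ray2018} found matching bounds for the
deficiencies between density estimation and white noise. There the two
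directions have the same order. Here they have different orders and different
thresholds.

\item \textbf{Methods.} Lemma~\ref{lem:triangular} is a block version of the
two-level triangular transformation of \citet{reiss2008}, which develops an idea
of \citet{brown2002}. We linearize it in the nodes by the Hoeffding
decomposition \citep{lee1990}, and then average over the design with the second
moment method familiar from minimax testing \citep{ingster2003}. Bounding a
deficiency from below with a product prior and a loss that counts errors goes
back to \citet{brown1998}; see also \citet{ray2018}. The three-point game and
the row-wise count below are designed for the shared nodes.
\end{enumerate}

\section{Proofs of main results}\label{sec:proofs}

Throughout, $n$ is large, $b=\beta/d$, and $\kappa>0$ is a constant that may be
taken as small as needed. Note that $n^{m/2}=K^{m/2+b}$.

\paragraph{Symbols for the upper bounds.}
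Here and in Lemmas~\ref{lem:triangular}--\ref{lem:influence}, we assume
$\beta>\beta_0$. Then $b>1$ and $K^2\le n^{1-c}$. Put $K_j=2^{jd}$, and let $J$
and $J'$ be the smallest integers with $K_J\ge K$ and $K_{J'}\ge K(n/K)^{1/b}$.
Then $K_{J'}\le n^{1-c}$.

Partition $\X$ into $K_j$ dyadic cubes of level $j$. Let $\widetilde\V_j$ be the
space of functions that are polynomials of degree less than $\beta$ on each
product $Q_1\times\dots\times Q_m$ of such cubes. Let $\V_j$ be its symmetric
subspace, and $P_j$ the orthogonal projection onto $\V_j$. Put
$\bar P_j=(P_j+P_{j-1})/2$. We have $\dim\V_j\le CK_j^m$. By equivalence of
norms on polynomials, $\widetilde\V_j$ has an orthonormal basis whose elements
are each supported on one product of cubes and bounded by $CK_j^{m/2}$. We call
it the local basis. The projection onto $\widetilde\V_j$ is therefore uniformly
bounded in the supremum norm, and it agrees with $P_j$ on symmetric functions.
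Taylor's theorem gives $\|f-P_jf\|_\infty\le CK_j^{-b}$.

Let $\vartheta=\sqrt NP_{J'}f$ and $\vartheta_j=(P_j-P_{j-1})\vartheta$. Then
$\|\vartheta_j\|_\infty\le CK^{m/2}(K/K_j)^b$. Since $b>1$,
\begin{equation}\label{eq:decay}
\sum_{j>J}K_j^a\|\vartheta_j\|_\infty\le CK^{m/2+a}\qquad(0\le a\le1),
\end{equation}
where all such sums end at $J'$. Also
$\sqrt N\|f-P_{J'}f\|_\infty\le C\epsilon_0$. Hence replacing $f$ by $P_{J'}f$
changes the law of the data by at most $C\epsilon_0$ in total variation, in each
of $\Fn$, $\Rn$ and $\Wn$. We make this replacement in the upper bounds.

Define symmetric operators on $\V_{J'}$ by
\begin{align*}
\langle Ag,g'\rangle&=\frac1N\sum_{i_1<\dots<i_m}(gg')(X_{i_1},\dots,X_{i_m}),
& E&=A-I,\\
\langle\Gamma(x)g,g'\rangle&=\int_{\X^{m-1}}(gg')(x,y)\,p^{\otimes(m-1)}(y)\,dy,
&\Lambda&=\frac mn\sum_{i=1}^n\{\Gamma(X_i)-I\},
\end{align*}
and put $E_j=P_jEP_j$ and $\Lambda_j=P_j\Lambda P_j$. Note that
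$\int\Gamma(x)p(x)dx=I$. Given the design, the regression has a sufficient
statistic $S\sim\Nor(A\vartheta,A)$ in $\V_{J'}$. White noise has a sufficient
statistic with law $\Nor(\vartheta,I)$. For covariances with eigenvalues in
$[1/2,2]$, Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\TV\{\Nor(\mu,\Sigma),\Nor(\mu',\Sigma')\}
\le C(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_{\HS}).
\end{equation}

\paragraph{Symbols for the lower bounds.}
Here $\beta>0$ is arbitrary. Let $\ell=\ell_n\to\infty$ be integers with
$\ell\le c_0K$, and put $\rho=(\ell/n)^{1/2}\to0$. Take $m\ell$ disjoint cubes
in $\X$ of a common side $\asymp\ell^{-1/d}$, indexed by
$(s,k)\in[m]\times[\ell]$. Let $\psi_{s,k}$ be a rescaled copy of one fixed
smooth bump, supported inside cube $(s,k)$ and normalized by
$\int\psi_{s,k}^2\,p=1$. For $\theta\in[-1,1]^{[\ell]^m}$, let
\[
f_\theta(x_1,\dots,x_m)=(n)_m^{-1/2}\sum_{\bk\in[\ell]^m}\theta_\bk
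\sum_{\sigma}\prod_{s=1}^m\psi_{s,k_s}(x_{\sigma(s)}),
\]
where $\sigma$ runs over the permutations of $[m]$. The products have disjoint
supports, so the H\"older norm of $f_\theta$ is at most
$Cn^{-m/2}\ell^{m/2+b}=C(\ell/K)^{m/2+b}$. We fix $c_0$ so small that all
$f_\theta$ belong to $\mathcal F(\beta,L)$.

On this subfamily, and given the design, every experiment under consideration
reduces by sufficiency to independent variables
\begin{equation}\label{eq:sub}
Z_\bk\sim\Nor(\alpha_\bk\theta_\bk,\alpha_\bk),\qquad\bk\in[\ell]^m.
\end{equation}
In $\Wn$ we have $\alpha_\bk=1$. In $\mathsf F(\mathbf x)$, the $\alpha_\bk$ are
nonnegative constants. In $\Rn$, because no node lies in two of the cubes,
\begin{equation}\label{eq:alpha}
\alpha_\bk=\frac{n^m}{(n)_m}\prod_{s=1}^ma_{s,k_s},\qquad
a_{s,k}=\frac1n\sum_{i=1}^n\psi_{s,k}^2(X_i),\qquad\Ep\alpha_\bk=1 .
\end{equation}
We write $V=O_*(r_n)$ if each absolute moment of $V/r_n$ is bounded, and
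$V=o_*(r_n)$ if each tends to zero, uniformly in the indices $s$, $k$ and $\bk$.

\subsection{Supporting lemmas}

The upper bounds use a triangular transformation (Lemma~\ref{lem:triangular}),
estimates of $A$ under the two designs (Lemmas~\ref{lem:fixed}
and~\ref{lem:random}), a bound on the influence of one node
(Lemma~\ref{lem:influence}), and a Gaussian integral (Lemma~\ref{lem:overlap}).
The lower bounds use the fluctuations of the design (Lemma~\ref{lem:fluct}), a
family of exactly solvable decision problems (Lemmas~\ref{lem:monotone}
and~\ref{lem:games}), and binomial estimates (Lemma~\ref{lem:binomial}).

\begin{lemma}\label{lem:triangular}
If $\|E\|\le1/2$, there is an invertible operator $T$, depending only on $A$,
such that $TS\sim\Nor(\vartheta+\mu,(I+E_J)^{-1})$ with
\[
\Big\|\mu-\sum_{j>J}\bar P_jE\vartheta_j\Big\|
\le C\log n\sum_{j>J}\|E_j\|^2\|\vartheta_j\|.
\]
\end{lemma}

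\begin{proof}
Split $\V_{J'}$ into the blocks $\V_J$ and $\V_j\ominus\V_{j-1}$, $j>J$. Let
$A=U^\top U$ be the block Cholesky factorization, in which $U$ maps each $\V_j$
into itself and has symmetric positive definite diagonal blocks. The restriction
$U_j$ of $U$ to $\V_j$ satisfies $U_j^\top U_j=I+E_j$ there, so
$\|U_j^{-1}\|\le\sqrt2$. Put $D=(I+E_J)^{1/2}$ and $T=D^{-1}U^{-\top}$. Then
$TS\sim\Nor(D^{-1}U\vartheta,D^{-2})$. Since $D^{-1}U$ is the identity on
$\V_J$, we get $\mu=\sum_{j>J}(D^{-1}U-I)\vartheta_j$.

On $\V_j\ominus\V_{j-1}$, the factorization reads
\[
U=W+\{I+(P_j-P_{j-1})E-W^\top W\}^{1/2},\qquad W=U_{j-1}^{-\top}P_{j-1}E.
\]
The operator in braces is a Schur complement of $I+E_j$, so its eigenvalues lie
in $[1/2,3/2]$. Thus $U-I$ has norm at most $C\|E_j\|$ on this block. Summing
over the $O(\log n)$ earlier blocks gives
$\|U_{j-1}^{-\top}-I\|\le C\log n\,\|E_j\|$. Inserting this in the display and
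expanding the square root, we get
\[
\|(U-I)\vartheta_j-\bar P_jE\vartheta_j\|\le C\log n\,\|E_j\|^2\|\vartheta_j\|.
\]
Finally, $D^{-1}\vartheta_j=\vartheta_j$ and $\|D^{-1}-I\|\le C\|E_j\|$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Under Condition~\ref{cond:design}~(a), $\|E_j\|\le CD_nK_j/n$ for
$J\le j\le J'$.
\end{lemma}

\begin{proof}
Extend the form $\langle Ag,g'\rangle$ from $\V_j$ to $\widetilde\V_j$ by
averaging over all $(n)_m$ ordered tuples of distinct nodes. In the local basis,
its matrix is block diagonal with blocks of bounded size. It suffices to bound
the error in each entry.

A product of two basis functions on $Q_1\times\dots\times Q_m$ is a linear
combination of boundedly many functions $\prod_sg_s(x_s)$, with bounded
coefficients. Here $g_s$ is $K_j1_{Q_s}$ times a monomial in the coordinates
that map $Q_s$ to $[0,1]^d$. As $t^a=\int_0^11\{u<t\}\,d(u^a)$ for $a\ge1$, the
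function $g_s/K_j$ is a mixture of indicators of boxes. Hence
\[
\Big|\frac1n\sum_ig_s(X_i)-\int g_s\,p\Big|\le\frac{D_nK_j}n=o(1),
\qquad \int g_s\,p\le C .
\]
So the average over all $n^m$ tuples has error at most $CD_nK_j/n$. Each $Q_s$
contains at most $Cn/K_j$ nodes. Tuples with a repeated index therefore
contribute at most $Cn^{-m}K_j^m(n/K_j)^{m-1}=CK_j/n$. Lastly,
$n^m/(n)_m=1+O(1/n)$.
\end{proof}

\begin{lemma}\label{lem:random}
Under Condition~\ref{cond:design}~(b), with probability $1-O(n^{-2})$, for all
$J\le j\le J'$,
\[
\|E_j\|+\|\Lambda_j\|\le n^\kappa(K_j/n)^{1/2},\qquad
\|E_j-\Lambda_j\|\le n^\kappa K_j/n.
\]
\end{lemma}

\begin{proof}
Use the block diagonal extension from the previous proof. Each entry is a
$U$-statistic whose symmetrized kernel is bounded in absolute value by
$C\prod_{t\le m}w(x_t)$, where $w=1+K_j1_{Q_1\cup\dots\cup Q_m}$. For integers
$a\ge1$, $\Ep w(X)^a\le C_aK_j^{a-1}$. In particular $\Ep w(X)\le C$, so the
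degenerate Hoeffding component $h_s$ of order $s$ is bounded by
$C\prod_{t\le s}w(x_t)$.

Expand the $2k$-th moment of $(n)_s^{-1}\sum h_s(X_{i_1},\dots,X_{i_s})$. By
degeneracy, a term vanishes unless every index occurs at least twice. There are
at most $C_kn^v$ terms with $v\le ks$ distinct indices, and each has expectation
at most $C_kK_j^{2ks-v}$ in absolute value. The moment is thus at most
\[
C_k\sum_{v\le ks}(K_j/n)^{2ks-v}\le C_k(K_j/n)^{ks}.
\]
The constant terms form the identity. The terms with $s=1$, restricted to
$\V_j$, form $\Lambda_j$, and those with $s\ge2$ form $E_j-\Lambda_j$. Apply
Markov's inequality with large $k$, and take a union bound over the $O(n^m)$
entries at all levels.
\end{proof}

Equip the pairs $(g,B)$, where $g\in\V_{J'}$ and $B=P_JBP_J$ is symmetric, with
the inner product $\langle g,g'\rangle+\frac12\tr(BB')$. Define
\[
\phi(x)=m\Big(\sum_{j>J}\bar P_j\{\Gamma(x)-I\}\vartheta_j,\;
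-P_J\{\Gamma(x)-I\}P_J\Big).
\]
It has mean zero under $p$, and
\begin{equation}\label{eq:phibar}
\bar\phi:=\frac1n\sum_i\phi(X_i)=(\nu,B),\qquad
\nu=\sum_{j>J}\bar P_j\Lambda\vartheta_j,\qquad B=-\Lambda_J.
\end{equation}

\begin{lemma}\label{lem:influence}
Let $X$ have density $p$. For all $x\in\X$, all pairs $z$, and all $g\in\V_J$,
\[
\|\phi(x)\|^2\le CK^{m+1},\qquad
\Ep\langle\phi(X),z\rangle^2\le CK^m\|z\|^2,\qquad
0\le\langle\Gamma(x)g,g\rangle\le CK\|g\|^2.
\]
\end{lemma}

\begin{proof}
For a cube $Q$ of level $j$, let $\Pi_Q$ be multiplication by $1\{x_1\in Q\}$ on
$\widetilde\V_j$. These are mutually orthogonal projections of rank at most
$CK_j^{m-1}$. Let $\widetilde\Gamma_j(x)$ be the operator on $\widetilde\V_j$
given by the formula for $\Gamma(x)$. Equivalence of norms on polynomials in the
first argument gives
\begin{equation}\label{eq:slice}
0\le\widetilde\Gamma_j(x)\le CK_j\Pi_Q\qquad(x\in Q).
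\end{equation}
This proves the third claim. Centering changes the first two bounds by at most a
constant factor, so we may drop the terms $-I$ from $\phi$.

For the second component of $\phi$, \eqref{eq:slice} gives
$\|\widetilde\Gamma_J(x)\|_{\HS}^2\le CK^{m+1}$ and
$\widetilde\Gamma_J(x)=\Pi_Q\widetilde\Gamma_J(x)\Pi_Q$. For a symmetric
operator $W$ on $\V_J$, extended by zero to $\widetilde\V_J$, it follows that
\[
\Ep\{\tr(\widetilde\Gamma_J(X)W)\}^2
\le CK^{m+1}\sum_Q\Pr(X\in Q)\|\Pi_QW\Pi_Q\|_{\HS}^2\le CK^m\|W\|_{\HS}^2.
\]
For the first component and $g\in\V_{J'}$, the Cauchy--Schwarz inequality gives
\[
|\langle\bar P_j\Gamma(x)\vartheta_j,g\rangle|
\le\|\vartheta_j\|_\infty\,\langle\Gamma(x)\bar P_jg,\bar P_jg\rangle^{1/2}.
\]
The last factor is at most $CK_j^{1/2}\|g\|$ by \eqref{eq:slice}, and its
$L^2(p)$ norm in $x$ is at most $\|g\|$. Sum over $j$, using \eqref{eq:decay}
with $a=1/2$ and with $a=0$.
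\end{proof}

\begin{lemma}\label{lem:overlap}
Let $\mathcal L$ and $\mathcal L'$ be the densities of $\Nor(\nu,I+B)$ and
$\Nor(\nu',I+B')$ with respect to $\Nor(0,I)$. If $B$ and $B'$ have rank at most
$k$ and norm at most $\lambda\le1/2$, then, with an absolute implied constant,
\begin{align*}
\log\int\mathcal L\mathcal L'\,d\Nor(0,I)
={}&\langle\nu,\nu'\rangle+\tfrac12\tr(BB')
+\tfrac12\langle B\nu',\nu'\rangle+\tfrac12\langle B'\nu,\nu\rangle\\
&+O\{k\lambda^4+\lambda^2(\|\nu\|^2+\|\nu'\|^2)\}.
\end{align*}
\end{lemma}

\begin{proof}
For positive definite $B,B'$, the integral equals $\Ep e^{\langle G,G'\rangle}$
with independent $G\sim\Nor(\nu,B)$ and $G'\sim\Nor(\nu',B')$. Integrating over
$G'$ and then over $G$, we find that its logarithm is
\[
\langle\nu,\nu'\rangle+\tfrac12\langle B'\nu,\nu\rangle
-\tfrac12\log\det(I-BB')+\tfrac12\langle(I-BB')^{-1}Bw,w\rangle,
\qquad w=\nu'+B'\nu.
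\]
Both expressions are real analytic on the convex set of symmetric pairs with
$\|B\|,\|B'\|<1$. The identity therefore holds on all of this set. Expanding in
powers of $BB'$ gives the claim.
\end{proof}

We now turn to the lemmas for the lower bounds.

\begin{lemma}\label{lem:fluct}
Under Condition~\ref{cond:design}~(b), the following hold.
\begin{enumerate}
\item[(a)] $a_{s,k}-1=O_*(\rho)$, $\alpha_\bk-1=O_*(\rho)$,
$\ell^{-1}\sum_ka_{s,k}-1=O_*(n^{-1/2})$, and $\Ep(a_{s,k}-1)^2\asymp\rho^2$.
\item[(b)] For each $t>0$ there is $c_t>0$ such that
$\Pr(\alpha_\bk\ge1+t\rho)\ge c_t$ for all $\bk$ and large $n$.
\item[(c)] With probability tending to one,
$\#\{k:a_{s,k}\ge1+\rho\}\ge c\,\ell$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $\psi_{s,k}^2(X)$ have mean $1$ and variance $\asymp\ell$, and
they are bounded by $C\ell$. Their average over $k$ is bounded by $C$.
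Rosenthal's and H\"older's inequalities give (a).

Two distinct variables $\psi^2_{s,k}(X)$ have covariance $-1$, and $\ell/n\to0$.
By Lyapunov's central limit theorem, any $m$ distinct $a_{s,k}$, once
standardized, converge to independent standard normal variables. This holds
along every sequence of indices, and hence uniformly. Since $n^m\ge(n)_m$, (b)
follows from \eqref{eq:alpha}. The events $\{a_{s,k}\ge1+\rho\}$ have
probabilities bounded below and pairwise covariances tending to zero uniformly.
Chebyshev's inequality gives (c).
\end{proof}

A \emph{game} consists of a prior $\pi$ on a finite subset of $[-1,1]$, a
compact set of actions $w$, and a continuous payoff $u(w,\theta)\in[-1,1]$. Let
$v(\alpha)$ be the largest expected payoff when $\theta\sim\pi$ and one observes
$Z\sim\Nor(\alpha\theta,\alpha)$. Put $q(\alpha)=1/2+v(\alpha)/4$.

\begin{lemma}\label{lem:monotone}
Fix a game and a coordinatewise nondecreasing function
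$\Phi:\{0,1\}^{[\ell]^m}\to[0,1]$. For an experiment $\mathsf E$ of the form
\eqref{eq:sub}, let $\omega_\bk$ be Bernoulli variables that, given the design,
are independent with means $q(\alpha_\bk)$. Put
$\mathcal U(\mathsf E)=\Ep\Phi(\omega)$. Then, for any two such experiments,
\[
\delta(\mathsf E,\mathsf E')\ge\mathcal U(\mathsf E')-\mathcal U(\mathsf E).
\]
\end{lemma}

\begin{proof}
The multilinear extension $\bar\Phi$ of $\Phi$ is nondecreasing and takes values
in $[0,1]$. Consider the decision problem with independent $\theta_\bk\sim\pi$,
actions $(w_\bk)$, and utility
$\bar\Phi\{(1/2+u(w_\bk,\theta_\bk)/4)_\bk\}$. The posterior is a product
measure. By multilinearity, the posterior mean utility is obtained by replacing
each $u(w_\bk,\theta_\bk)$ with its posterior mean. By monotonicity, it is
maximized by maximizing each of these means separately. Given the design, the
maxima are independent with expectations $v(\alpha_\bk)$. Multilinearity again
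shows that the Bayes utility is $\mathcal U(\mathsf E)$.

Composing a kernel from $\mathsf E$ to $\mathsf E'$ with the Bayes rule of
$\mathsf E'$ gives a rule in $\mathsf E$. Its expected utility falls short of
$\mathcal U(\mathsf E')$ by at most the total variation error of the kernel.
\end{proof}

\begin{lemma}\label{lem:games}
There are games with the following properties.
\begin{enumerate}
\item[(I)] For any given $\alpha_0\in[1,2]$, with an absolute constant $c>0$,
\[
c\min\{1,(\alpha-\alpha_0)_+\}\le q(\alpha)-\tfrac12\le(\alpha-\alpha_0)_+
\qquad(\alpha\ge0).
\]
\item[(II)] $q$ takes values in $[1/2,3/4]$, is smooth near $1$, and $q'(1)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) Let $\pi(\theta)=\pi(0)e^{\alpha_0\theta^2/2}$ on $\{-1,0,1\}$. Let
$w=(w_1,w_2)$ range over the closed unit disc, and put
\[
u(w,-1)=-w_1^2,\qquad u(w,0)=2w_1w_2,\qquad u(w,1)=-w_2^2.
\]
The likelihood ratio with respect to $\theta=0$ is
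$e^{\theta Z-\alpha\theta^2/2}$. With $\lambda=e^{-(\alpha-\alpha_0)/2}$ and
$Z\sim\Nor(0,\alpha)$,
\[
v(\alpha)=\pi(0)\,\Ep\max_w\{2w_1w_2-\lambda(w_1^2e^{-Z}+w_2^2e^{Z})\}.
\]
The expression in braces vanishes at $w=0$ and is at most
$2|w_1w_2|(1-\lambda)$. Hence
$0\le v(\alpha)\le(1-\lambda)_+\le(\alpha-\alpha_0)_+$. At
$w=(e^{Z/2},e^{-Z/2})/(2\cosh Z)^{1/2}$ it equals $(1-\lambda)/\cosh Z$, which
gives the lower bound for $\alpha\le\alpha_0+1$. For larger $\alpha$, note that
$v$ is nondecreasing, because noise can be added to the observation.

(II) Let $\pi$ be uniform on $\{-1,1\}$ and $u(w,\theta)=w\theta$ for $w=\pm1$.
Then $v(\alpha)=\Pr(|\xi|\le\sqrt\alpha)$ with $\xi\sim\Nor(0,1)$.
\end{proof}

\begin{lemma}\label{lem:binomial}
Let $H_{M,\tau}(q)=\Pr\{\mathrm{Bin}(M,q)\le\tau\}$, where $M\to\infty$, and let
$q_0$ stay in a compact subset of $(0,1)$.
\begin{enumerate}
\item[(a)] If $\omega_1,\dots,\omega_M$ are independent Bernoulli variables
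whose means $q_i$ have average $\bar q$, then
$|\Pr(\sum_i\omega_i\le\tau)-H_{M,\tau}(\bar q)|\le CM^{-1}\sum_i(q_i-q_0)^2$.
\item[(b)] For $j=1,2,3$, $|H_{M,\tau}^{(j)}(q_0)|\le CM^{j/2}$. The Taylor
polynomial of degree $j-1$ at $q_0$ has error at most $CM^{j/2}|q-q_0|^j$ on
$[0,1]$.
\item[(c)] If $\tau=\lfloor Mq_0\rfloor$, then $-H'_{M,\tau}(q)\asymp\sqrt M$
for $|q-q_0|\le M^{-1/2}$. If $\tau=\lfloor Mq_0-\sqrt M\rfloor$, then
$H''_{M,\tau}(q_0)\asymp M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \citet{ehm1991}, the total variation distance between the law of
$\sum_i\omega_i$ and $\mathrm{Bin}(M,\bar q)$ is at most
$\sum_i(q_i-\bar q)^2/\{(M+1)\bar q(1-\bar q)\}$. This gives the claim when
$\bar q$ is within a small fixed distance of $q_0$. Otherwise the asserted bound
exceeds $1$ for large $C$.

(b) The $j$-th derivative of the likelihood of $M$ Bernoulli trials, divided by
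the likelihood, is $j!$ times the $j$-th elementary symmetric polynomial of the
independent centered scores. Its $L^2$ norm is
$j!\binom Mj^{1/2}\{q(1-q)\}^{-j/2}$. This gives both claims near $q_0$. Away
from $q_0$, use $0\le H_{M,\tau}\le1$.

(c) Apply the local limit theorem to
\[
H'_{M,\tau}(q)=-M\Pr\{\mathrm{Bin}(M-1,q)=\tau\},\qquad
H''_{M,\tau}(q)=H'_{M,\tau}(q)\,\frac{\tau-(M-1)q}{q(1-q)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:white}}\label{sec:proof1}

Steps 1--3 give the upper bounds, and Steps 4 and 5 the lower bounds. Since a
deficiency is at most $1$, Step~2 is needed only for $\beta>\beta_1$, and Step~3
only for $\beta>\beta_2$.

\subsubsection*{Step 1: Bounding $\Delta(\Fn,\Wn)$}
By Lemma~\ref{lem:fixed}, $\|E\|\le1/2$ and
$\|E_J\|_{\HS}\le CK^{m/2}\|E_J\|\le CD_n\epsilon_0$.
Lemma~\ref{lem:triangular} and \eqref{eq:decay} give
\[
\|\mu\|\le C\log n\sum_{j>J}\|E_j\|\|\vartheta_j\|\le CD_n\epsilon_0\log n.
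\]
As $TS$ is sufficient, \eqref{eq:tv} yields
$\Delta(\Fn,\Wn)\le CD_n\epsilon_0\log n$.

\subsubsection*{Step 2: Bounding $\delta(\Wn,\Rn)$ from above}
Let $\beta>\beta_0$. Let $T$ be as in Lemma~\ref{lem:triangular} if
$\|E\|\le1/2$, and $T=I$ otherwise. It does not depend on $f$.
Lemma~\ref{lem:influence} gives
\begin{equation}\label{eq:second}
\Ep\|\bar\phi\|^2\le CK^{m+1}/n=C\epsilon_1^2 .
\end{equation}
Changing one node changes $\|\bar\phi\|$ by at most $C\epsilon_1/\sqrt n$. The
bounded differences inequality therefore gives
$\Pr(\|\bar\phi\|>n^\kappa\epsilon_1)\le\exp(-cn^{2\kappa})$. Let $\Omega$ be
the event that $\|\bar\phi\|\le n^\kappa\epsilon_1$ and that the bounds of
Lemma~\ref{lem:random} hold. Then $\Pr(\Omega^c)=O(n^{-2})$.

On $\Omega$ we have $\|E\|\le1/2$. With $\nu$ and $B$ from \eqref{eq:phibar},
Lemma~\ref{lem:triangular} and \eqref{eq:decay} give
\begin{align*}
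\|\mu-\nu\|&\le C\sum_{j>J}(\|E_j-\Lambda_j\|+\log n\,\|E_j\|^2)\|\vartheta_j\|
\le Cn^{3\kappa}\epsilon_0,\\
\|(I+E_J)^{-1}-(I+B)\|_{\HS}&\le CK^{m/2}(\|E_J-\Lambda_J\|+\|E_J\|^2)
\le Cn^{3\kappa}\epsilon_0.
\end{align*}
Hence, on $\Omega$,
\begin{equation}\label{eq:linear}
\TV\{\text{law of $TS$ given the design},\ \Nor(\vartheta+\nu,I+B)\}
\le Cn^{3\kappa}\epsilon_0.
\end{equation}
This error is negligible for small $\kappa$, because
\begin{equation}\label{eq:ratios}
\epsilon_0/\epsilon_1=(K/n)^{1/2},\qquad\epsilon_0/\epsilon_2=K^{-(m-1)/2}.
\end{equation}
The design together with $TS$ is sufficient in $\Rn$. By \eqref{eq:tv},
\eqref{eq:second} and \eqref{eq:linear}, its law is within $C\epsilon_1$ of the
law of the design together with an independent $\Nor(\vartheta,I)$ vector. The
latter can be generated from $\Wn$. So $\delta(\Wn,\Rn)\le C\epsilon_1$.

\subsubsection*{Step 3: Bounding $\delta(\Rn,\Wn)$ from above}
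Let $\beta>\beta_2$, so that $\epsilon_2\le n^{-c}$. The kernel outputs $TS$,
discards the design, and appends pure noise on the orthogonal complement of
$\V_{J'}$. By \eqref{eq:linear} and translation by $\vartheta$, it suffices to
prove
\begin{equation}\label{eq:chi}
\chi^2\{\mathsf M,\Nor(0,I)\}\le C\epsilon_2^2
\quad\text{for the mixture}\quad
\mathsf M=\Ep[\Nor(\nu,I+B)\mid\Omega].
\end{equation}

Let primes refer to an independent copy of the design. On $\Omega\cap\Omega'$,
apply Lemma~\ref{lem:overlap} with $k\le CK^m$ and
$\lambda=Cn^\kappa(K/n)^{1/2}$. Its remainder is
$O(n^{4\kappa}\epsilon_0^2)=o(\epsilon_2^2)$. Also
$\Pr(\Omega)^{-2}=1+O(n^{-2})=1+o(\epsilon_2^2)$. Therefore
\[
1+\chi^2\{\mathsf M,\Nor(0,I)\}
\le(1+C\epsilon_2^2)\,\Ep\big[e^{G_1+G_2+G_3}1_{\Omega\cap\Omega'}\big],
\]
where $G_1=\langle\bar\phi,\bar\phi'\rangle$,
$G_2=\frac12\langle B\nu',\nu'\rangle$ and
$G_3=\frac12\langle B'\nu,\nu\rangle$. By H\"older's inequality and symmetry,
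\eqref{eq:chi} follows from
\begin{equation}\label{eq:mgf}
\Ep\big[e^{3G_i}1_{\Omega'}\big]\le1+C\epsilon_2^2\qquad(i=1,2).
\end{equation}

Fix the primed design in $\Omega'$. Then $3G_1$ and $3G_2$ have the form
$n^{-1}\sum_ih(X_i)$ with $\Ep h(X)=0$. If $|h|\le n$, the inequality
$e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\Ep\exp\Big\{\frac1n\sum_ih(X_i)\Big\}\le\exp\{\Ep h(X)^2/n\}.
\]
For $G_1$, we have $h=3\langle\phi,\bar\phi'\rangle$.
Lemma~\ref{lem:influence} gives
\[
\frac{|h|}n\le Cn^\kappa\epsilon_2(K/n)^{1/2}=o(1),\qquad
\frac{\Ep h(X)^2}n\le\frac{CK^m}n\|\bar\phi'\|^2
\le Cn^{2\kappa}\epsilon_2^2=o(1).
\]
The conditional expectation of $e^{3G_1}$ is thus at most
$1+CK^m\|\bar\phi'\|^2/n$. Averaging with \eqref{eq:second}, and using
$K^m\epsilon_1^2/n=\epsilon_2^2$, proves \eqref{eq:mgf} for $i=1$.

For $G_2$, we have $h(x)=-\frac32m\langle\{\Gamma(x)-I\}g,g\rangle$ with
$g=P_J\nu'$. The variable $\langle\Gamma(X)g,g\rangle$ lies in $[0,CK\|g\|^2]$
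and has mean $\|g\|^2\le n^{2\kappa}\epsilon_1^2$. Hence
\[
\frac{|h|}n\le Cn^{2\kappa}\epsilon_0^2=o(1),\qquad
\frac{\Ep h(X)^2}n\le Cn^{4\kappa}\frac{K\epsilon_1^4}n
=Cn^{4\kappa}\frac{K^2}n\,\epsilon_2^2=o(\epsilon_2^2).
\]
This proves \eqref{eq:mgf} for $i=2$, and so $\delta(\Rn,\Wn)\le C\epsilon_2$.

\subsubsection*{Step 4: Bounding $\delta(\Wn,\Rn)$ from below}
We argue in slightly greater generality, for later use. Take game~(I) with
$\alpha_0=1+t\rho$, where $t\ge0$ is fixed. Let $\mathcal S\subset[\ell]^m$ be a
deterministic set with $|\mathcal S|\ge\ell^m/2$. Let $\Phi$ indicate that more
than half of the $\omega_\bk$, $\bk\in\mathcal S$, equal $1$. Let
$\mathcal U_0$ be the mean of $\Phi$ for fair coins, and let $y\ge0$ be the
average of $q(\alpha_\bk)-1/2$ over $\mathcal S$.

In $\Rn$ we have $\Ep\{q(\alpha_\bk)-1/2\}^2\le C\rho^2$.
Lemma~\ref{lem:binomial}, with $M=|\mathcal S|$ and $q_0=1/2$, therefore gives
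\[
c\,\Ep\min\{1,\ell^{m/2}y\}-C\rho^2\le\mathcal U(\Rn)-\mathcal U_0
\le C\ell^{m/2}\Ep y+C\rho^2 .
\]
Here $\Ep y\le C\rho$. Also $y\ge c\rho\gamma$, where $\gamma\in[0,1]$ is the
proportion of $\bk\in\mathcal S$ with $\alpha_\bk\ge1+(t+1)\rho$. By
Lemma~\ref{lem:fluct}~(b), $\Ep\gamma\ge c_{t+1}$. Since
$\min\{1,x\gamma\}\ge\gamma\min\{1,x\}$ and
$\rho^2=o(\min\{1,\ell^{m/2}\rho\})$, we obtain
\begin{equation}\label{eq:gain}
c'_t\min\{1,\ell^{m/2}\rho\}\le\mathcal U(\Rn)-\mathcal U_0\le C\ell^{m/2}\rho
\end{equation}
for some $c'_t>0$, uniformly in $\mathcal S$.

Now take $t=0$, $\mathcal S=[\ell]^m$ and $\ell=\lfloor c_0K\rfloor$. Then
$\mathcal U(\Wn)=\mathcal U_0$ and $\ell^{m/2}\rho\asymp\epsilon_1$.
Lemma~\ref{lem:monotone} gives $\delta(\Wn,\Rn)\ge c\min\{1,\epsilon_1\}$.

If $\beta<\beta_1$, then $\ell^m\rho^2\to\infty$. By Lemma~\ref{lem:fluct}~(c)
and \eqref{eq:alpha}, there is $c_1>0$ such that $y\ge2c_1\rho$ with probability
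tending to one. Let $\Phi$ now indicate that the average of the $\omega_\bk$
exceeds $1/2+c_1\rho$. Chebyshev's inequality gives $\mathcal U(\Rn)\to1$ and
$\mathcal U(\Wn)\to0$. So $\delta(\Wn,\Rn)\to1$.

\subsubsection*{Step 5: Bounding $\delta(\Rn,\Wn)$ from below}
Take game~(II), and put $q_0=q(1)$. Row $k$ consists of the $M=\ell^{m-1}$
indices $\bk$ with $k_1=k$. Note that $M\to\infty$, because $m\ge2$. Put
$\eta^2=M\rho^2=\ell^m/n$. Both choices of $\ell$ below satisfy $\eta\to0$.

Call a row \emph{bad} if its $\omega_\bk$ sum to at most
$\tau=\lfloor Mq_0-\sqrt M\rfloor$, and write $H=H_{M,\tau}$. In $\Wn$, the rows
are bad independently with probability $r_0=H(q_0)$, which converges to a limit
in $(0,1)$. In $\Rn$, given the design, they are bad independently with some
probabilities $r_1,\dots,r_\ell$, whose average we denote by $\bar r$.

Let $\bar\alpha_k$, $y_k$ and $e_k$ be the averages over row $k$ of
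$\alpha_\bk$, $q(\alpha_\bk)-q_0$ and $(\alpha_\bk-1)^2$, respectively. Let
$\bar\alpha$ be the average of all $\alpha_\bk$. By \eqref{eq:alpha},
Lemma~\ref{lem:fluct}~(a) and Lemma~\ref{lem:games},
\begin{gather*}
e_k=O_*(\rho^2),\qquad\bar\alpha_k=a_{1,k}+O_*(n^{-1/2}),\qquad
\bar\alpha=1+O_*(n^{-1/2}),\\
y_k=q'(1)(\bar\alpha_k-1)+O(e_k)=q'(1)(a_{1,k}-1)+o_*(\rho).
\end{gather*}
Lemma~\ref{lem:binomial}~(a) and~(b) give
\[
r_k-r_0=H'(q_0)y_k+\tfrac12H''(q_0)y_k^2+O(M^{3/2}|y_k|^3+e_k)=O_*(\eta).
\]
Average over $k$. Since $\sqrt M\rho^2+\eta^3=o(\eta^2)$, we get
\begin{equation}\label{eq:rbar}
\bar r-r_0=\zeta+V+o_*(\eta^2),
\end{equation}
where
\[
\zeta=H'(q_0)q'(1)(\bar\alpha-1),\qquad
V=\frac{H''(q_0)q'(1)^2}{2\ell}\sum_{k=1}^\ell(a_{1,k}-1)^2 .
\]
Here $\Ep\zeta=0$ and $\zeta=O_*(\eta/\sqrt\ell)$. By
Lemma~\ref{lem:binomial}~(c), $V=O_*(\eta^2)$ and $\Ep V\asymp\eta^2$.
Consequently,
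\[
\Ep(\bar r-r_0)\ge c\eta^2,\qquad
\ell\,\Ep(\bar r-r_0)^2\le C(\eta^2+\ell\eta^4).
\]

Let $\Phi$ indicate that at most $\lfloor\ell r_0\rfloor$ rows are bad. This
function is nondecreasing in $\omega$. Apply Lemma~\ref{lem:binomial} again, now
to the $\ell$ rows, with $\widetilde H=H_{\ell,\lfloor\ell r_0\rfloor}$. As
$\mathcal U(\Wn)=\widetilde H(r_0)$, we obtain
\begin{align*}
\mathcal U(\Wn)-\mathcal U(\Rn)
&\ge-\widetilde H'(r_0)\,\Ep(\bar r-r_0)-C\ell\,\Ep(\bar r-r_0)^2
-\frac C\ell\sum_k\Ep(r_k-r_0)^2\\
&\ge c\sqrt\ell\,\eta^2-C(\eta^2+\ell\eta^4).
\end{align*}
Choose $\ell=\lfloor\min\{c_0K,(c_2n)^{2/(2m+1)}\}\rfloor$, so that
$\sqrt\ell\,\eta^2\le c_2$ and $\sqrt\ell\,\eta^2\asymp\min\{1,\epsilon_2\}$.
The constants in the last display do not depend on $c_2$. For small $c_2$, its
first term therefore dominates, and Lemma~\ref{lem:monotone} gives
$\delta(\Rn,\Wn)\ge c\min\{1,\epsilon_2\}$.

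If $\beta<\beta_2$, take $\ell=\lfloor n^\gamma\rfloor$ with $\gamma$ slightly
above $2/(2m+1)$. Then $\ell\le c_0K$, $\eta\to0$ and $\ell\eta^4\to\infty$. In
particular, $\zeta=o_*(\eta^2)$. By \eqref{eq:rbar} and
Lemma~\ref{lem:fluct}~(c), there is $c_3>0$ such that
$\bar r\ge r_0+2c_3\eta^2$ with probability tending to one. Let $\Phi$ indicate
that at most $\ell(r_0+c_3\eta^2)$ rows are bad. Chebyshev's inequality gives
$\mathcal U(\Wn)\to1$ and $\mathcal U(\Rn)\to0$. So $\delta(\Rn,\Wn)\to1$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

If $\beta>\beta_0$, Theorem~\ref{thm:white} and \eqref{eq:ratios} give
$\Delta(\Fn,\Wn)=o(\min\{1,\epsilon_1,\epsilon_2\})$. The triangle inequality
for deficiencies then transfers every claim from $\Wn$ to $\Fn$.

If $\beta\le\beta_0$, take $\beta'\in(\beta_0,\beta_2)$ and $L'>0$ with
$\mathcal F(\beta',L')\subset\mathcal F(\beta,L)$. Both deficiencies tend to $1$
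on the smaller class, and hence also on the larger one. \qed

\paragraph{The Cartesian grid.}
Let $p=1$ and $n=k^d$, and restrict the class to functions whose periodic
extensions satisfy the H\"older condition. The functions $f_\theta$ are of this
kind, so Steps 2--5 remain valid. Only Step~1 must be checked.

In that step, let $\V_j$ be the symmetric trigonometric polynomials of degree at
most $2^j$ in each coordinate. By Jackson's theorem, $f$ is within $CK_j^{-b}$
of $\V_j$ in the supremum norm. Replace $f$ by such an approximation from
$\V_{J'}$, in place of $P_{J'}f$. Then \eqref{eq:decay} holds with the $L^2$
norm, which is all that Step~1 uses. Lemma~\ref{lem:triangular} applies to any
nested spaces.

For $g\in\V_j$, the average of $g^2$ over all $n^m$ tuples is exactly $\|g\|^2$,
since $2^{J'+1}<k$. Moreover, $g(x,x,y)^2\le CK_j\int g(x,z,y)^2dz$. Summing
over the grid in $x$ and $y$ shows that tuples with a repeated index contribute
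at most $C(K_j/n)\|g\|^2$ to this average. Thus $\|E_j\|\le CK_j/n$, which
replaces Lemma~\ref{lem:fixed}.

\subsection{Proof of Theorem~\ref{thm:any}}\label{sec:proof3}

The upper bound follows from Theorem~\ref{thm:main}, because
$\epsilon_2=\epsilon_1^2/\sqrt K\le\epsilon_1$ whenever $\epsilon_1\le1$.

For the lower bound, let $t\ge1$ be a constant chosen below, and put
$\ell=\lfloor\min\{c_0K,(n/t^2)^{1/(m+1)}\}\rfloor$. Then
$t\ell^{m/2}\rho\le1$ and $\ell^{m/2}\rho\asymp\min\{1,\epsilon_1\}$. Let
$\alpha_\bk(\mathbf x)$ be the constants in \eqref{eq:sub} for
$\mathsf F(\mathbf x)$. At least one of the following two cases occurs.

\medskip\noindent
\textit{Case A: $\mathcal S=\{\bk:\alpha_\bk(\mathbf x)>1+t\rho\}$ has at least
$\ell^m/2$ elements.}
Use game~(I) with $\alpha_0=1$, and the majority function of Step~4. On
$\mathcal S$ we have $q(\alpha_\bk(\mathbf x))\ge1/2+ct\rho$. Monotonicity and
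Lemma~\ref{lem:binomial}~(c) give
$\mathcal U(\mathsf F(\mathbf x))-\mathcal U_0\ge c\,t\,\ell^{m/2}\rho$. By
\eqref{eq:gain}, $\mathcal U(\Rn)-\mathcal U_0\le C\ell^{m/2}\rho$. Neither
constant depends on $t$, so we may fix $t$ with $ct\ge C+1$. Then
$\delta(\Rn,\mathsf F(\mathbf x))\ge\ell^{m/2}\rho$.

\medskip\noindent
\textit{Case B: $\mathcal S=\{\bk:\alpha_\bk(\mathbf x)\le1+t\rho\}$ has at
least $\ell^m/2$ elements.}
Use game~(I) with $\alpha_0=1+t\rho$, and the majority function on this set. Then
$\mathcal U(\mathsf F(\mathbf x))=\mathcal U_0$, and \eqref{eq:gain} gives
$\delta(\mathsf F(\mathbf x),\Rn)\ge c'_t\,\ell^{m/2}\rho$.

\medskip\noindent
Both bounds are uniform in $\mathbf x$, which completes the proof. \qed

\end{document}
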